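\documentclass[letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic,booktabs,enumitem,parskip}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Car}{Car}
\DeclareMathOperator{\Err}{Err}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large Sharp Approximate Carath\'eodory Bounds in the $\ell_p$-Norm\\ and the Exact Optimality of the Frank-Wolfe Algorithm}
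\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A point of a compact convex set of $\ell_p$-diameter $D_p$, where $p\in\left[2,+\infty\right[$, lies within distance $\epsilon$ of a convex combination of $\mathcal{O}(pD_p^2/\epsilon^2)$ vertices, and the Frank-Wolfe algorithm finds one with as many linear minimizations. We prove the sharp form of both statements. For $p>2$ and $\epsilon\to0$, the optimal dimension-free number of linear minimizations is $(1+o(1))(p-1)\kappa_p^2D_p^2/\epsilon^2$, and the Fully-Corrective Frank-Wolfe algorithm attains it. The constant $\kappa_p$ is explicit and equals $2^{1/p-1}$ when $p\geq3$. The optimal number of vertices is strictly smaller: it is $(1+o(1))m_p^2\kappa_p^2D_p^2/\epsilon^2$, where $m_p$ is the $L_p$-norm of a standard Gaussian variable. When the set is measured by its radius around the target, we show that the Frank-Wolfe algorithm with line search is exactly minimax optimal, for every $p\in\left]1,+\infty\right[$ and every number of iterations, even among randomized algorithms. We also compute the asymptotics of this minimax error, including for $p\in\left]1,2\right[$.
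\end{abstract}

\section{Introduction}

Consider a compact convex set $\cC\subset\R^n$ and a target $x^*\in\cC$. The approximate Carath\'eodory problem asks for a convex combination $x$ of few vertices of $\cC$ such that $\|x-x^*\|_p\leq\epsilon$. A solution has two costs. One is its cardinality, i.e., the number of vertices it uses. The other is the number of linear minimizations over $\cC$ spent on finding these vertices. What are the best bounds on these costs that hold in all dimensions, and are they the same?

For $p\in\left[2,+\infty\right[$, their order is known. Maurey's sampling argument \cite{pisier,barman} gives cardinality $\mathcal{O}(pD_p^2/\epsilon^2)$, where $D_p$ is the $\ell_p$-diameter of $\cC$. In \cite{mirrokni}, this bound is obtained by mirror descent and is shown to be tight up to a constant factor. A greedy construction for uniformly smooth spaces is given in \cite{ivanov}. Combettes and Pokutta \cite{cp} apply the Frank-Wolfe algorithm (FW) to the primal problem, and their analysis yields $4(p-1)D_p^2/\epsilon^2$ for both costs. They observe that the Fully-Corrective Frank-Wolfe algorithm (FCFW) does much better in experiments, and leave its precise convergence rate as an open problem. Discrepancy theory improves the order of the cardinality when the dimension is small enough \cite{rr}. Here the dimension is unrestricted.

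Sharp constants are known for the cardinality in the Euclidean norm: $k$ vertices give the error $D_2/\sqrt{2k}$ \cite{abmt}, and an optimal dimension-dependent bound for equal weights is proved in \cite{tinarrage}. For $p>2$, the best explicit bounds we know of are the following. Maurey's lemma in the form of \cite[Eq.~(1)]{ik}, with the optimal Khintchine constant \cite{haagerup}, gives cardinality $m_p^2D_p^2/\epsilon^2$, where $m_p$ is the $L_p$-norm of a standard Gaussian variable. The analysis of the $p$-norm perceptron \cite{gls} gives $(p-1)R_p^2/\epsilon^2$ linear minimizations, where $R_p\leq D_p$ is the radius of $\cC$ around $x^*$. The lower bounds of \cite{mirrokni,ik} determine orders of magnitude only. The same is true of the lower bounds for linear minimization methods in \cite{jaggi,gl}.

\begin{table}[h]
\caption{Dimension-free bounds for accuracy $\epsilon$ in the $\ell_p$-norm. In the third column, each entry is both an upper and a lower bound, up to a factor $1+o(1)$ as $\epsilon\to0$. The constants $\kappa_p$ and $C_p$ are given in \eqref{kappa} and \eqref{Cp}, and $1/4<\kappa_p^2\leq1/2$.}
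\label{tab}
\centering
\small
\begin{tabular}{llll}
\toprule
\textbf{$\ell_p$-norm}&\textbf{Cost}&\textbf{This paper}&\textbf{Earlier upper bounds}\\
\midrule
$p\in\left]2,+\infty\right[$&oracle calls&$(p-1)\kappa_p^2D_p^2/\epsilon^2$&$4(p-1)D_p^2/\epsilon^2$ \cite{cp}\\
&&\hfill(Corollary~\ref{cor:calls})&$(p-1)D_p^2/\epsilon^2$ \cite{gls}\\
\cmidrule(lr){2-4}
&oracle calls&$(p-1)R_p^2/\epsilon^2$&$(p-1)R_p^2/\epsilon^2$ \cite{gls}\\
&&\hfill(Corollary~\ref{cor:calls})&\\
\cmidrule(lr){2-4}
&cardinality&$m_p^2\kappa_p^2D_p^2/\epsilon^2$&$m_p^2D_p^2/\epsilon^2$ \cite{pisier,ik}\\
&&\hfill(Corollary~\ref{cor:card})&\\
\midrule
$p\in\left]1,2\right[$&oracle calls&$C_p^{1/(p-1)}(R_p/\epsilon)^{p/(p-1)}$&$\mathcal{O}_p((R_p/\epsilon)^{p/(p-1)})$ \cite{ivanov}\\
&&\hfill(Corollary~\ref{cor:12})&\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.} Since the order $pD_p^2/\epsilon^2$ cannot be improved, our results concern exact values and leading constants; see Table~\ref{tab}. For $p>2$, we prove that the worst-case error of FCFW after $k$ linear minimizations is $(1+o(1))\kappa_pD_p\sqrt{(p-1)/k}$, and that no algorithm does better. This answers the question of \cite{cp} in the dimension-free worst case. We also show that the worst-case error of the best combination of $k$ vertices is $(1+o(1))m_p\kappa_pD_p/\sqrt{k}$. Thus the two costs differ for every $p>2$, and their ratio tends to $\mathrm{e}$ as $p\to+\infty$. In this limit, the bound of \cite{cp} is divided by $16$ for the number of linear minimizations and by $16\mathrm{e}$ for the cardinality. In terms of $R_p$, our result is not asymptotic: for all $p\in\left]1,+\infty\right[$ and all $k\geq1$, the minimax error is given by a scalar recursion, and both FCFW and FW with line search attain it.

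\paragraph{Outline.} Section~\ref{sec:not} defines the oracle model and the constant $\kappa_p$. Section~\ref{sec:fw} recalls the algorithms and studies the local geometry of the objective. We prove the convergence rates in Section~\ref{sec:cv} and the matching lower bounds in Section~\ref{sec:low}. Section~\ref{sec:cara} derives the optimal number of oracle calls and the optimal cardinality. Section~\ref{sec:12} treats $p\in\left]1,2\right[$.

\section{Notation and definitions}
\label{sec:not}

Throughout, $p\in\left]1,+\infty\right[$ is fixed and $q=p/(p-1)$. From now on, constants in $\mathcal{O}(\cdot)$ may depend on $p$. We write $[x]_i$ for the entries of $x\in\R^n$, and we apply $J\colon a\in\R\mapsto\sign(a)|a|^{p-1}$ to vectors entrywise. For a real random variable $\xi$, we let $\|\xi\|_p=(\E|\xi|^p)^{1/p}$ and denote by $\xi'$ an independent copy. We call $\xi$ \emph{simple} if it takes finitely many values. The space $L_p$ of a finite probability space is isometric to $(\R^n,\|\cdot\|_p)$ for some $n$.

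An \emph{instance} consists of a dimension $n$, a compact convex set $\cC\subset\R^n$, and a point $x^*\in\cC$. The vertices of $\cC$ are its extreme points, and
\begin{align*}
D_p=\max_{u,v\in\cC}\|u-v\|_p,\qquad R_p=\max_{v\in\cC}\|v-x^*\|_p.
\end{align*}
An \emph{oracle} for $\cC$ maps each direction $c\neq0$ to a vertex minimizing $\langle c,\cdot\rangle$ over $\cC$. A \emph{$k$-call algorithm} is given $n$, $p$, and $x^*$, calls the oracle at most $k$ times, and outputs a convex combination $x$ of the answers. It may be adaptive and randomized, and its computations are unrestricted. A start vertex counts as one call. We study
\begin{align*}
\Car_p(k)&=\sup_{D_p\leq1}\ \inf\{\|x-x^*\|_p\mid x\text{ is a convex combination of at most $k$ vertices}\},\\
\Err_p(k)&=\inf_{k\text{-call algorithms}}\ \sup_{D_p\leq1}\ \E\|x-x^*\|_p,
\end{align*}
where the suprema range over instances of all dimensions and, in the second line, over their oracles. We define $\Err^{\mathrm{rad}}_p(k)$ like $\Err_p(k)$, with the constraint $R_p\leq1$ instead. Replacing the bound $1$ by $\lambda>0$ multiplies each quantity by $\lambda$.

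For $p>2$, the diameter enters our bounds through the constant
\begin{align*}
\kappa_p=\sup\left\{\sqrt{\Var\xi}\;\middle|\;\xi\text{ bounded},\ \|\xi-\xi'\|_p\leq1\right\}.
\end{align*}
By uniform approximation, the supremum may be restricted to simple variables. Taking a multiple of a random sign shows that $\kappa_p\geq2^{1/p-1}>1/2$. Up to scaling, computing $\kappa_p$ amounts to minimizing an interaction energy on the line. This was done by Davies, Lim, and McCann \cite{dlm} for $p\geq3$ and by Frank \cite{frank} for $p\in\left]2,3\right[$. Appendix~\ref{apx} contains a proof in our normalization.

\begin{lemma}[\cite{dlm,frank}]
\label{lem:kappa}
Let $p>2$. The supremum defining $\kappa_p$ is attained by a bounded symmetric variable, and
\begin{align}
\kappa_p=
\begin{cases}
\displaystyle(4-p)^{1/p-1/2}\left(\frac{\sqrt\pi}{4\,\Gamma((p+1)/2)\,\Gamma(2-p/2)}\right)^{1/p}&\text{if }p\in\left]2,3\right[,\\[3mm]
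2^{1/p-1}&\text{if }p\in\left[3,+\infty\right[.
\end{cases}
\label{kappa}
\end{align}
\end{lemma}

\section{Frank-Wolfe and the geometry of the objective}
\label{sec:fw}

As in \cite{cp}, we minimize $(1/2)\|x-x^*\|_p^2$ over $\cC$. In the analysis of the algorithms we translate $\cC$ so that $x^*=0$, and the objective becomes $f\colon z\mapsto(1/2)\|z\|_p^2$. It is continuously differentiable, and for $z\neq0$,
\begin{align*}
\nabla f(z)=\|z\|_p^{2-p}J(z),\qquad\|\nabla f(z)\|_q=\|z\|_p,\qquad\langle\nabla f(z),z\rangle=\|z\|_p^2.
\end{align*}
Algorithm~\ref{alg} presents FW with line search \cite{fw} and FCFW \cite{holloway}. We number the iterates so that $x_k$ uses $k$ oracle calls, hence at most $k$ vertices. If an iterate equals $x^*$, the algorithm stops and all later iterates are set to $x^*$.

\begin{algorithm}[h]
\caption{Frank-Wolfe with line search (FW) and Fully-Corrective Frank-Wolfe (FCFW)}
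\label{alg}
\begin{algorithmic}[1]
\STATE $x_1\leftarrow v_1\leftarrow$ answer of the oracle to an arbitrary direction
\FOR{$t=1$ \TO $k-1$}
\STATE $v_{t+1}\leftarrow$ answer of the oracle to $\nabla f(x_t)$
\STATE $x_{t+1}\leftarrow\argmin_{\conv\{x_t,v_{t+1}\}}f$ \ (FW)\quad or\quad $x_{t+1}\leftarrow\argmin_{\conv\{v_1,\ldots,v_{t+1}\}}f$ \ (FCFW)
\ENDFOR
\end{algorithmic}
\end{algorithm}

Because $0\in\cC$, both algorithms satisfy
\begin{align}
\langle\nabla f(x_t),v_{t+1}\rangle\leq0.\label{lmo}
\end{align}

The usual analysis bounds the curvature of $f$ by its smoothness constant $p-1$. We need the finer fact that $f$ is locally controlled by a weighted Euclidean norm whose weights vary slowly. For $z\neq0$ and $u\in\R^n$, let
\begin{align*}
B(z,u)=f(z+u)-f(z)-\langle\nabla f(z),u\rangle,\qquad
Q_z(u)=\sum_{i=1}^n\left(\frac{|[z]_i|}{\|z\|_p}\right)^{p-2}[u]_i^2.
\end{align*}

\begin{lemma}
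\label{lem:geo}
Let $p>2$, $\theta=(p-2)/(p-1)$, $z,z'\in\R^n\setminus\{0\}$, and $u\in\R^n$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla f(z+u)-\nabla f(z)\|_q\leq(p-1)\|u\|_p$, and
\begin{align*}
B(z,u)\leq(p-1)\int_0^1(1-\tau)Q_{z+\tau u}(u)\,\mathrm{d}\tau\leq\frac{p-1}{2}\|u\|_p^2.
\end{align*}
\item $|Q_{z'}(u)-Q_z(u)|\leq\left(2\|\nabla f(z')-\nabla f(z)\|_q/\|z\|_p\right)^\theta\|u\|_p^2$.
\item If $v_1,\ldots,v_m\in\cC$ have mean $\bar v$, then $\sum_{j=1}^mQ_z(v_j-\bar v)\leq m\kappa_p^2D_p^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector of weights in $Q_z$ has $\ell_{p/(p-2)}$-norm $1$, so $Q_z(u)\leq\|u\|_p^2$ by H\"older's inequality.

(i) Away from the origin, $f$ is twice continuously differentiable and
\begin{align*}
0\leq\langle\nabla^2f(z)u,u\rangle=(p-1)Q_z(u)-(p-2)\frac{\langle\nabla f(z),u\rangle^2}{\|z\|_p^2}\leq(p-1)Q_z(u).
\end{align*}
The Cauchy-Schwarz inequality for this form gives $\|\nabla^2f(z)u\|_q\leq(p-1)\|u\|_p$. We conclude by integrating along $\tau\mapsto z+\tau u$, which vanishes at most once.

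(ii) Let $y$ and $y'$ be $\nabla f(z)$ and $\nabla f(z')$ normalized in the $\ell_q$-norm. Then $\|y'-y\|_q\leq2\|\nabla f(z')-\nabla f(z)\|_q/\|z\|_p$. The weights in $Q_z$ and $Q_{z'}$ are $|[y]_i|^\theta$ and $|[y']_i|^\theta$, and they differ by at most $|[y'-y]_i|^\theta$. Since $\theta p/(p-2)=q$, the vector of differences has $\ell_{p/(p-2)}$-norm at most $\|y'-y\|_q^\theta$. The claim follows from H\"older's inequality.

(iii) Let $V=v_j$ with $j$ uniform in $\llbracket1,m\rrbracket$, let $V'$ be an independent copy, and let $\sigma\in\R^n$ list the standard deviations of the entries of $V$. The sum equals $mQ_z(\sigma)\leq m\|\sigma\|_p^2$. The definition of $\kappa_p$, applied to each entry, gives $\|\sigma\|_p^p\leq\kappa_p^p\,\E\|V-V'\|_p^p\leq\kappa_p^pD_p^p$.
\end{proof}

\section{Convergence rates}
\label{sec:cv}

\subsection{The rate in terms of the radius}

For $r\in\left[0,1\right]$, let
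\begin{align*}
\Phi_p(r)=\sup_\xi\min_{\gamma\in[0,1]}\|(1-\gamma)r+\gamma\xi\|_p,
\end{align*}
where $\xi$ ranges over the simple variables with $\E\xi=0$ and $\|\xi\|_p\leq1$. For $r>0$ we have $0<\Phi_p(r)\leq r$, as a random sign and the choice $\gamma=0$ show. The function $\Phi_p$ is nondecreasing: if $0<r\leq r'$, then each convex combination of $r'$ and $\xi$ is a multiple, by a factor at least $1$, of a convex combination of $r$ and $\xi$. Define
\begin{align}
\omega_1=1,\qquad\omega_{k+1}=\Phi_p(\omega_k).\label{omega}
\end{align}
For example, $\omega_k=1/\sqrt k$ when $p=2$. The choice $\gamma=1/(k+1)$ gives
\begin{align}
(k+1)\omega_{k+1}\leq\sup_\xi\|k\omega_k+\xi\|_p.\label{equal}
\end{align}

\begin{theorem}
\label{th:rad}
Let $p\in\left]1,+\infty\right[$ and consider FW or FCFW (Algorithm~\ref{alg}). Then for all $k\geq1$,
\begin{align*}
\|x_k-x^*\|_p\leq\omega_kR_p.
\end{align*}
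If $p>2$, then $\omega_k\leq\sqrt{(p-1)/k}$.
\end{theorem}

\begin{proof}
Assume that $R_p=1$. In both algorithms, $x_{t+1}$ is at least as good as every point of $\conv\{x_t,v_{t+1}\}$. By \eqref{lmo} and the monotonicity of $\Phi_p$, it is enough to prove the following: if $\|x\|_p=r\in\left]0,1\right]$, $\|v\|_p\leq1$, and $\langle J(x),v\rangle\leq0$, then
\begin{align*}
\mu:=\min_{\gamma\in[0,1]}\|(1-\gamma)x+\gamma v\|_p\leq\Phi_p(r).
\end{align*}
We may assume that $x$ has no zero entry. Indeed, we can replace each zero entry $[x]_i$ by $\pm h$, with the sign chosen so that its product with $[v]_i$ is nonpositive, rescale to norm $r$, and let $h\to0$.

Let $\chi$ take the value $r[v]_i/[x]_i$ with probability $|[x]_i|^p/r^p$. Then $\E\chi=r^{1-p}\langle J(x),v\rangle\leq0$ and $\|\chi\|_p\leq1$, and for all $\gamma\in[0,1]$,
\begin{align*}
\|(1-\gamma)r+\gamma\chi\|_p=\|(1-\gamma)x+\gamma v\|_p\geq\mu.
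\end{align*}
The constant variable $1$ also satisfies $(1-\gamma)r+\gamma\geq r\geq\mu$. Some mixture $\xi$ of the laws of $\chi$ and $1$ is centered. It satisfies $\|\xi\|_p\leq1$ and $\|(1-\gamma)r+\gamma\xi\|_p\geq\mu$ for all $\gamma$, so $\mu\leq\Phi_p(r)$.

If $p>2$, Lemma~\ref{lem:geo}(i) gives $\|a+\xi\|_p^2\leq a^2+(p-1)\|\xi\|_p^2$ for $a>0$ and $\xi$ simple and centered. By \eqref{equal} and induction, $(k\omega_k)^2\leq(p-1)k$.
\end{proof}

\subsection{The rate of FCFW in terms of the diameter}

A single vertex can be at distance $D_p$ from $x^*$, so we analyze blocks of iterations. Within a block, we show that the new vertices can be recentered at their own mean at a negligible cost. What then matters is their variance, which Lemma~\ref{lem:geo}(iii) controls.

\begin{theorem}
\label{th:fcfw}
Let $p>2$ and $\alpha=(p-2)/(4p-6)$, and consider FCFW (Algorithm~\ref{alg}). Then for all $k\geq p$,
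\begin{align*}
\left(1-142\left(\frac pk\right)^{\alpha}\right)\|x_k-x^*\|_p^2\leq\frac{(p-1)\kappa_p^2D_p^2}{k}.
\end{align*}
\end{theorem}

For the proof, assume that $D_p=1$ and $x_k\neq0$. All points of $\cC$ then have norm at most $1$. Let $\Lambda=(p-1)\kappa_p^2$ and, for $t\in\llbracket1,k\rrbracket$,
\begin{align*}
A_t=\frac1{\|x_t\|_p^2},\qquad z_t=A_tx_t,\qquad w_t=\nabla f(z_t)=A_t\nabla f(x_t).
\end{align*}
The sequence $(A_t)$ is nondecreasing, and $\|z_t\|_p^2=\|w_t\|_q^2=\langle w_t,z_t\rangle=A_t$. The optimality of $x_t$ over $\conv\{v_1,\ldots,v_t\}$ gives $\langle w_t,v_s\rangle\geq\langle w_t,x_t\rangle=1$ for $s\leq t$. Together with \eqref{lmo}, this yields
\begin{align}
\langle w_t,z_s\rangle\geq A_s\quad(s\leq t),\qquad\langle w_{s+1}-w_s,v_{s+1}\rangle\geq1\quad(s<k).\label{kkt}
\end{align}

\begin{lemma}
\label{lem:dual}
For all $1\leq s\leq t\leq k$ and $u\in\R^n$,
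\begin{align}
\frac{A_t-A_s}{2}\geq\langle w_t-w_s,u\rangle-B(z_s,u).\label{key}
\end{align}
Furthermore, $\|w_t-w_s\|_q^2\leq(p-1)(A_t-A_s)$ and $A_t\geq t/(p-1)$.
\end{lemma}

\begin{proof}
By the Fenchel-Young inequality and \eqref{kkt},
\begin{align*}
\frac{A_t}{2}\geq\langle w_t,z_s+u\rangle-f(z_s+u)\geq A_s+\langle w_t,u\rangle-\left(\frac{A_s}{2}+\langle w_s,u\rangle+B(z_s,u)\right),
\end{align*}
which is \eqref{key}. The second claim follows by using $B(z_s,u)\leq(p-1)\|u\|_p^2/2$ and maximizing over $u$. Lastly, \eqref{kkt} implies $\|w_{s+1}-w_s\|_q\geq1$, so $A_{s+1}-A_s\geq1/(p-1)$, and $A_1\geq1$.
\end{proof}

\begin{lemma}
\label{lem:block}
For all integers $t,m\geq1$ with $t+m\leq k$,
\begin{align*}
A_{t+m}-A_t\geq\frac m\Lambda\left(1-\frac4{\sqrt m}-48\left(\frac{pm}{t}\right)^{\theta/2}\right).
\end{align*}
\end{lemma}

\begin{proof}
We may assume that $A_{t+m}-A_t\leq m/\Lambda$. Since $(p-1)/\Lambda=\kappa_p^{-2}\leq4$, Lemma~\ref{lem:dual} gives
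\begin{align}
\|w_s-w_t\|_q\leq2\sqrt m\qquad\text{for all }s\in\llbracket t,t+m\rrbracket.\label{slow}
\end{align}
Let $\bar v$ be the mean of $v_{t+1},\ldots,v_{t+m}$. For $s\in\llbracket t,t+m-1\rrbracket$, let $u_s=(v_{s+1}-\bar v)/\Lambda$, so that $\|u_s\|_p\leq1/\Lambda$. The terms involving $\bar v$ telescope in the next sum, so by \eqref{kkt} and \eqref{slow},
\begin{align}
\sum_{s=t}^{t+m-1}\langle w_{s+1}-w_s,u_s\rangle\geq\frac{m-\langle w_{t+m}-w_t,\bar v\rangle}{\Lambda}\geq\frac{m-2\sqrt m}{\Lambda}.\label{lin}
\end{align}
For $\tau\in[0,1]$, Lemma~\ref{lem:geo}(i) and \eqref{slow} give $\|\nabla f(z_s+\tau u_s)-w_t\|_q\leq4+2\sqrt m\leq6\sqrt m$. Also, $\|z_t\|_p\geq\sqrt{t/p}$ by Lemma~\ref{lem:dual}. Let $\delta=12(pm/t)^{\theta/2}$. By Lemma~\ref{lem:geo}(ii), whenever $z_s+\tau u_s\neq0$,
\begin{align*}
Q_{z_s+\tau u_s}(u_s)\leq Q_{z_t}(u_s)+\frac{\delta}{\Lambda^2}.
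\end{align*}
Hence, by Lemma~\ref{lem:geo}(i) and (iii),
\begin{align}
\sum_{s=t}^{t+m-1}B(z_s,u_s)\leq\frac{p-1}{2}\cdot\frac{m(\kappa_p^2+\delta)}{\Lambda^2}\leq\frac{m(1+4\delta)}{2\Lambda}.\label{quad}
\end{align}
We apply \eqref{key} to each pair $(s,s+1)$ with $u=u_s$ and sum. By \eqref{lin} and \eqref{quad}, we obtain $\Lambda(A_{t+m}-A_t)\geq m-4\sqrt m-4\delta m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fcfw}]
Note that $\alpha=\theta/(2+2\theta)<1/4$. Let $m=\lceil(k/p)^{2\alpha}\rceil\leq k$. We sum Lemma~\ref{lem:block} over $t=jm$, $j\in\llbracket1,\lfloor k/m\rfloor-1\rrbracket$. These blocks have total length between $k-2m$ and $k$, and $\sum_jj^{-\theta/2}\leq2(k/m)^{1-\theta/2}$. Therefore,
\begin{align*}
A_k\geq\frac k\Lambda\left(1-\frac{2m}{k}-\frac4{\sqrt m}-96\left(\frac{pm}{k}\right)^{\theta/2}\right).
\end{align*}
We have $2m/k\leq pm/k\leq2(p/k)^{1-2\alpha}$ and $(1-2\alpha)\theta/2=\alpha$. The three subtracted terms thus add up to at most $(2+4+96\sqrt2)(p/k)^\alpha\leq142(p/k)^\alpha$.
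\end{proof}

\section{Lower bounds}
\label{sec:low}

\subsection{Hard instances from martingales}

The hard instances for the cardinality have independent vertices (Section~\ref{sec:cara}). Against an algorithm we can do more, and let each new vertex be large on the coordinates where the earlier ones have left a large error. Lemma~\ref{lem:hard} does this with a multiplicative martingale. To make the oracle reveal the increments in order, we use decreasing offsets and concentration, a device from lower bounds in nonsmooth optimization \cite{nemirovski,gn}.

\begin{lemma}
\label{lem:hard}
Let $\xi_1,\ldots,\xi_k$ be independent, bounded, and centered. For each $t$, let $g_t$ be a bounded function of $\xi_t$ with $\|g_t\|_p=1$. Define
\begin{align*}
d_t=g_1\cdots g_{t-1}\xi_t,\qquad a_t=\E J(g_t),\qquad b_t=\E[\xi_tJ(g_t)],\qquad M=\min_{t\in\llbracket1,k\rrbracket}b_ta_{t+1}\cdots a_k,
\end{align*}
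and $d_{k+1}=0$. If $M>0$, then
\begin{align*}
\Err_p^{\mathrm{rad}}(k)\geq\frac{M}{\max_{t\leq k}\|\xi_t\|_p},\qquad\Err_p(k)\geq\frac{M}{\max_{s,t\leq k+1}\|d_s-d_t\|_p}.
\end{align*}
\end{lemma}

\begin{proof}
Denote the two denominators by $R$ and $D$. Let $Y=J(g_1)\cdots J(g_k)$. By independence and $\E[g_sJ(g_s)]=1$, for $t\leq k$,
\begin{align*}
\|Y\|_q=1,\qquad\|d_t\|_p=\|\xi_t\|_p,\qquad\E[Yd_t]=b_ta_{t+1}\cdots a_k\geq M.
\end{align*}

\emph{The instance.} Fix $\delta\in\left]0,M\right[$. Take $n$ independent copies of $(\xi_1,\ldots,\xi_k)$, marked by superscripts, and define $u_t,y\in\R^n$ by $[u_t]_i=n^{-1/p}d_t^{(i)}$ and $[y]_i=n^{-1/q}Y^{(i)}$. Let $h=\delta/(3k)$ and $\rho_t=3h(k+1-t)\leq\delta$. Let $\mathcal{B}_t$ be the closed $\ell_p$-ball with center $u_t$ and radius $\rho_t$, so that $\mathcal{B}_{k+1}=\{0\}$. We set
\begin{align*}
\cC=\conv(\mathcal{B}_1\cup\cdots\cup\mathcal{B}_{k+1}),\qquad x^*=0.
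\end{align*}
Let $\mathcal{G}$ be the event that $\|y\|_q\leq1+\delta$, that $\langle y,u_t\rangle\geq M-\delta$ for all $t\leq k$, and that $\|u_s-u_t\|_p\leq\|d_s-d_t\|_p+\delta$ for all $s,t\leq k+1$. By the law of large numbers, $\mathbb{P}(\mathcal{G})\to1$ as $n\to+\infty$. On $\mathcal{G}$, we have $R_p\leq R+2\delta$ and $D_p\leq D+3\delta$.

\emph{The oracle.} Normalize the queries so that $\|c\|_q=1$. The function $\langle c,\cdot\rangle$ has a unique minimizer on $\mathcal{B}_t$, with value $\langle c,u_t\rangle-\rho_t$. Among the minimizers on $\mathcal{B}_1,\ldots,\mathcal{B}_j$, let $\mathsf{O}_j(c)$ be the one of least value, with ties broken lexicographically. The face of $\cC$ on which $\langle c,\cdot\rangle$ is minimal is the convex hull of the points tied in the definition of $\mathsf{O}_{k+1}(c)$, and the lexicographically smallest of them is a vertex. So $\mathsf{O}_{k+1}$ is an oracle for $\cC$.

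\emph{Each call reveals at most one new ball.} Fix a $k$-call algorithm and its random choices. We may assume that it makes exactly $k$ calls. Consider the auxiliary run in which the $j$-th query $c_j$ is answered by $\mathsf{O}_j$. Then $c_j$ depends only on $u_1,\ldots,u_{j-1}$. Let $j\leq t\leq k$, and let $K$ bound all the $|d_t|$. Given the variables $\xi_s^{(i)}$ with $s<t$, the query $c_j$ is fixed, and the entries of $u_t$ are independent, centered, and bounded by $Kn^{-1/p}$. Thus,
\begin{align*}
\E\langle c_j,u_t\rangle^2\leq K^2n^{-2/p}\max_{\|c\|_q=1}\|c\|_2^2=K^2n^{-2/\max\{p,2\}}.
\end{align*}
Let $\mathcal{H}$ be the event that $|\langle c_j,u_t\rangle|\leq h$ for all $j\leq t\leq k$. By Chebyshev's inequality, $\mathbb{P}(\mathcal{H})\to1$, uniformly over the algorithm and its random choices. On $\mathcal{H}$, for $j<t\leq k+1$,
\begin{align*}
\langle c_j,u_t\rangle-\rho_t\geq2h-\rho_j>\langle c_j,u_j\rangle-\rho_j.
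\end{align*}
Hence $\mathsf{O}_{k+1}(c_j)=\mathsf{O}_j(c_j)$ for all $j$, and by induction the true run coincides with the auxiliary one.

\emph{The error.} On $\mathcal{G}\cap\mathcal{H}$, the output $x$ is within distance $\delta$ of $\conv\{u_1,\ldots,u_k\}$. Testing against $y$ gives $\|x\|_p\geq M_\delta:=(M-\delta)/(1+\delta)-\delta$. We now average over the random choices of the algorithm too. By Fubini's theorem, some instance in $\mathcal{G}$ has expected error at least $\mathbb{P}(\mathcal{G}\cap\mathcal{H})M_\delta$. Letting $n\to+\infty$, we get $(R+2\delta)\Err_p^{\mathrm{rad}}(k)\geq M_\delta$ and $(D+3\delta)\Err_p(k)\geq M_\delta$. It remains to let $\delta\to0$.
\end{proof}

\subsection{Exact optimality in terms of the radius}

The product structure in Lemma~\ref{lem:hard} lets us combine the worst cases of all the individual steps of Theorem~\ref{th:rad} in one instance.

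\begin{theorem}
\label{th:exact}
For all $p\in\left]1,+\infty\right[$ and $k\geq1$,
\begin{align*}
\Err_p^{\mathrm{rad}}(k)=\omega_k.
\end{align*}
In particular, FW and FCFW (Algorithm~\ref{alg}) are minimax optimal at every iteration.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:rad}. Fix $\delta\in\left]0,1\right[$. Let $\xi_1=g_1$ be a random sign, so that $b_1=1=\omega_1$. For $t\geq2$, by \eqref{omega}, there is a simple centered $\xi_t$ with $\|\xi_t\|_p\leq1$ and
\begin{align*}
\mu_t:=\min_{\gamma\in[0,1]}\|(1-\gamma)\omega_{t-1}+\gamma\xi_t\|_p\geq(1-\delta)\omega_t.
\end{align*}
Take the $\xi_t$ independent, and let $\mu_tg_t$ be the point of least norm on the segment from $\omega_{t-1}$ to $\xi_t$. By first-order optimality, $\E[J(g_t)Z]\geq\mu_t$ for every $Z$ on this segment. At the endpoints, this reads $\omega_{t-1}a_t\geq\mu_t$ and $b_t\geq\mu_t$. Therefore, for all $t\in\llbracket1,k\rrbracket$,
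\begin{align*}
b_ta_{t+1}\cdots a_k\geq(1-\delta)^k\,\omega_t\prod_{s=t+1}^k\frac{\omega_s}{\omega_{s-1}}=(1-\delta)^k\omega_k.
\end{align*}
We apply Lemma~\ref{lem:hard} and let $\delta\to0$.
\end{proof}

\subsection{Asymptotic optimality in terms of the diameter}

The constant $p-1$ is that of Rio's moment inequality for sums of martingale differences \cite{rio}. We show that it remains necessary when the differences may be reweighted freely, and we control their pairwise distances.

\begin{theorem}
\label{th:lower}
Let $p>2$. Then, as $k\to+\infty$,
\begin{align*}
\Err_p(k)\geq\left(1-\mathcal{O}(k^{-1/3})\right)\kappa_p\sqrt{\frac{p-1}{k}},\qquad\omega_k\geq\left(1-\mathcal{O}(k^{-1/3})\right)\sqrt{\frac{p-1}{k}}.
\end{align*}
\end{theorem}

\begin{proof}
Let $\xi$ be bounded and symmetric with variance $\sigma^2>0$; it will depend only on $p$. Let $\xi_1,\ldots,\xi_k$ be independent copies of $\xi$, and set
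\begin{align*}
L=(p-1)\sigma^2,\qquad t_0=\lceil k^{2/3}\rceil,\qquad\eta_t=\frac1{\sqrt{L(t+t_0)}},\qquad g_t=\frac{1+\eta_t\xi_t}{\|1+\eta_t\xi_t\|_p}.
\end{align*}
For large $k$, we have $g_t>0$ and $|g_t-1|=\mathcal{O}(k^{-1/3})$ uniformly. By symmetry, as $\eta\to0$,
\begin{align*}
\E(1+\eta\xi)^r=1+\frac{r(r-1)}2\sigma^2\eta^2+\mathcal{O}(\eta^4)\quad(r\in\{p-1,p\}),\qquad\E[\xi(1+\eta\xi)^{p-1}]=L\eta+\mathcal{O}(\eta^3).
\end{align*}
In the notation of Lemma~\ref{lem:hard}, this gives
\begin{align*}
a_t&=1-\frac{L\eta_t^2}{2}+\mathcal{O}(\eta_t^4)=\sqrt{\frac{t-1+t_0}{t+t_0}}\left(1+\mathcal{O}\!\left(\frac1{(t+t_0)^2}\right)\right),\\
b_t&=\sqrt{\frac{L}{t+t_0}}\left(1+\mathcal{O}\!\left(\frac1{t_0}\right)\right).
\end{align*}
The products $b_ta_{t+1}\cdots a_k$ telescope, and we obtain
\begin{align}
M=\sqrt{\frac{L}{k+t_0}}\left(1+\mathcal{O}\!\left(\frac1{t_0}\right)\right)\geq\left(1-\mathcal{O}(k^{-1/3})\right)\sigma\sqrt{\frac{p-1}{k}}.\label{M}
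\end{align}
When $\xi$ is a random sign, Lemma~\ref{lem:hard} and Theorem~\ref{th:exact} give the bound on $\omega_k$.

For the first bound, take $\xi$ from Lemma~\ref{lem:kappa}, so that $\sigma=\kappa_p$ and $\|\xi-\xi'\|_p=1$. We use the concavity behind Hanner's inequality \cite{hanner}: for $x,y\in\R$, the function
\begin{align*}
\psi\colon\lambda\in\left[0,+\infty\right[\mapsto|\lambda^{1/p}x+y|^p+|\lambda^{1/p}x-y|^p
\end{align*}
is concave. Indeed, we may assume that $x,y\geq0$. Then $\psi'(\lambda)=x(J(x+\tau)+J(x-\tau))$ with $\tau=y\lambda^{-1/p}$, and this is nondecreasing in $\tau\geq0$ because $p>2$.

Let $s<t\leq k$ and $G=g_{s+1}\cdots g_{t-1}$. The variable $G$ is positive, is independent of $(\xi_s,\xi_t)$, and satisfies $\E G^p=1$. We factor out $g_1\cdots g_{s-1}$, average over the sign of $\xi_t$, and apply Jensen's inequality to $\psi(G^p)$ conditionally on $(\xi_s,\xi_t)$. This gives
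\begin{align*}
\|d_t-d_s\|_p=\|Gg_s\xi_t-\xi_s\|_p\leq\|g_s\xi_t-\xi_s\|_p\leq1+\mathcal{O}(k^{-1/3}).
\end{align*}
Finally, $\|d_t-d_{k+1}\|_p=\|\xi\|_p\leq\|\xi-\xi'\|_p=1$ because $\xi$ is centered. We conclude with Lemma~\ref{lem:hard} and \eqref{M}.
\end{proof}

\section{Sharp bounds for the approximate Carath\'eodory problem}
\label{sec:cara}

Theorems~\ref{th:fcfw} and~\ref{th:lower} show that $\Err_p(k)\sim\kappa_p\sqrt{(p-1)/k}$, and that the worst-case error of FCFW has the same asymptotics. Theorems~\ref{th:rad}, \ref{th:exact}, and~\ref{th:lower} show that $\Err_p^{\mathrm{rad}}(k)\sim\sqrt{(p-1)/k}$. Solving for $k$ gives Corollary~\ref{cor:calls}. In the corollaries, $o(1)$ tends to $0$ with $\epsilon/D_p$, respectively $\epsilon/R_p$, and is otherwise independent of the instance.

\begin{corollary}
\label{cor:calls}
Let $p>2$. FCFW (Algorithm~\ref{alg}) finds a point $x$ with $\|x-x^*\|_p\leq\epsilon$ within
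\begin{align*}
(1+o(1))\frac{(p-1)\kappa_p^2D_p^2}{\epsilon^2}
\end{align*}
oracle calls. Both FW and FCFW find such a point within $\lceil(p-1)R_p^2/\epsilon^2\rceil$ calls. In neither bound can any algorithm, even a randomized one, guarantee expected error $\epsilon$ in all dimensions with a smaller leading constant.
\end{corollary}

We turn to the cardinality. Theorem~\ref{th:car} shows that Maurey's sampling \cite{pisier}, analyzed one coordinate at a time, is exactly optimal in the worst case.

\begin{theorem}
\label{th:car}
For all $p\in\left]1,+\infty\right[$ and $k\geq1$,
\begin{align}
\Car_p(k)=\sup_\xi\frac{\|\xi_1+\cdots+\xi_k\|_p}{k},\label{car}
\end{align}
where $\xi$ ranges over the simple centered variables with $\|\xi-\xi'\|_p\leq1$ and the $\xi_j$ are independent copies of $\xi$. If $p>2$ and $\nu=\min\{p-2,1\}$, then
\begin{align*}
\Car_p(k)=\left(1+\mathcal{O}(k^{-\nu/2})\right)\frac{m_p\kappa_p}{\sqrt k},\qquad\text{where}\quad m_p=\sqrt2\left(\frac{\Gamma((p+1)/2)}{\sqrt\pi}\right)^{1/p}.
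\end{align*}
\end{theorem}

\begin{proof}
Let $s_k$ be the supremum in \eqref{car}. Any $z\in\cC$ is the mean of a random vertex $V$ with finite support. Let $V_1,V_2,\ldots$ be independent copies of $V$. The definition of $s_k$, applied to each entry, gives
\begin{align}
\E\left\|\frac1k\sum_{j=1}^kV_j-z\right\|_p^p\leq s_k^p\,\E\|V_1-V_2\|_p^p\leq s_k^pD_p^p.\label{sample}
\end{align}
Thus $\Car_p(k)\leq s_k$.

Conversely, let $\xi$ be admissible in \eqref{car} and let $N\geq k$. View $\xi_1,\ldots,\xi_N$ as points in the space $L_p$ of a finite probability space. Let $\cC$ be their convex hull and let $x^*$ be their average. Then $D_p\leq1$. By exchangeability, the norm of a convex combination of $k$ of these points is a symmetric convex function of the weights, so it is smallest for equal weights. Hence $\Car_p(k)\geq\|\xi_1+\cdots+\xi_k\|_p/k-\|x^*\|_p$. By the law of large numbers, $\|x^*\|_p\to0$ as $N\to+\infty$. This proves \eqref{car}.

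Now let $p>2$. We use Lindeberg's replacement argument, with constants independent of $\xi$. Let $\sigma^2=\Var\xi$, so that $\sigma\leq\|\xi\|_p\leq1$. The function $\varphi=|\cdot|^p$ satisfies $|\varphi''(w+h)-\varphi''(w)|=\mathcal{O}(|w|^{p-2-\nu}|h|^\nu+|h|^{p-2})$ for all $w,h\in\R$, so
\begin{align*}
\varphi(w+h)=\varphi(w)+\varphi'(w)h+\frac{\varphi''(w)}2h^2+\mathcal{O}\!\left(|w|^{p-2-\nu}|h|^{2+\nu}+|h|^p\right).
\end{align*}
Replace $\xi_1,\ldots,\xi_k$ one at a time by independent centered Gaussian variables of variance $\sigma^2$. At each step, the sum $W$ of the other $k-1$ terms has $\|W\|_p=\mathcal{O}(\sqrt k)$ by the Marcinkiewicz-Zygmund inequality. The exchanged variables are independent of $W$ and have the same first two moments. Hence the $p$-th absolute moment of the sum changes by $\mathcal{O}(k^{(p-2-\nu)/2})$. After $k$ steps,
\begin{align*}
\E|\xi_1+\cdots+\xi_k|^p=(m_p\sigma)^pk^{p/2}+\mathcal{O}(k^{(p-\nu)/2}).
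\end{align*}
The supremum of $\sigma$ over the admissible $\xi$ is $\kappa_p$, which concludes the proof.
\end{proof}

\begin{corollary}
\label{cor:card}
Let $p>2$. There is a point $x$ with $\|x-x^*\|_p\leq\epsilon$ and cardinality at most
\begin{align*}
(1+o(1))\frac{m_p^2\kappa_p^2D_p^2}{\epsilon^2},
\end{align*}
and the leading constant is optimal. For any fixed $\eta\in\left]0,1/2\right[$, a solution whose cardinality exceeds this bound by a factor at most $(1-2\eta)^{-2}$ can be computed with $\lceil(p-1)D_p^2/(\eta\epsilon)^2\rceil$ oracle calls and at most $1/\eta$ rounds of sampling in expectation.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{th:car}. By Theorem~\ref{th:rad}, FW with the stated number of calls returns a point $z$ with $\|z-x^*\|_p\leq\eta\epsilon$, together with a convex decomposition. Let $k$ be the least integer with $\Car_p(k)D_p\leq(1-2\eta)\epsilon$, and let $x$ be the average of $k$ vertices drawn independently from this decomposition. By \eqref{sample} and Markov's inequality, $\|x-z\|_p\leq(1-\eta)\epsilon$ with probability at least $\eta$. We repeat the draw until $\|x-x^*\|_p\leq\epsilon$.
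\end{proof}

\begin{remark}
For a standard Gaussian variable $Z$ and $p>2$, we have $m_p^p=(p-1)\E|Z|^{p-2}<(p-1)m_p^{p-2}$. The ratio $(p-1)/m_p^2$ between the diameter bounds of Corollaries~\ref{cor:calls} and~\ref{cor:card} is therefore greater than $1$, and it tends to $\mathrm{e}$ as $p\to+\infty$ by Stirling's formula. On some instances, an algorithm that meets the optimal cardinality bound must discard a constant fraction of the answers of the oracle.
\end{remark}

\section{The case \texorpdfstring{$p\in\left]1,2\right[$}{1<p<2}}
\label{sec:12}

For $p<2$, the objective is not smooth, and \cite{cp} applies FW to a smoothed objective at the cost of a factor depending on $n$. Theorem~\ref{th:exact} shows that FW with line search on the original objective is already optimal in terms of $R_p$ when the dimension is unrestricted. It remains to evaluate $\omega_k$. Let
\begin{align}
C_p=\max_{u\neq0}\frac{|1+u|^p-1-pu}{|u|^p}.\label{Cp}
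\end{align}
The ratio tends to $0$ at the origin and to $1$ at infinity, and it equals $2p/2^p>1$ at $u=-2$. So the maximum exists and $C_p>1$. This is the optimal constant in the von Bahr-Esseen inequality for martingales, found by Pinelis \cite{pinelis}.

\begin{theorem}
\label{th:12}
Let $p\in\left]1,2\right[$. Then $\omega_k\leq C_p^{1/p}k^{-1/q}$ for all $k\geq1$, and $\omega_k\sim C_p^{1/p}k^{-1/q}$ as $k\to+\infty$.
\end{theorem}

\begin{proof}
For $a>0$ and $\xi$ centered, \eqref{Cp} gives $\|a+\xi\|_p^p\leq a^p+C_p\|\xi\|_p^p$. By \eqref{equal} and induction, $(k\omega_k)^p\leq C_pk$.

For the lower bound, let $u$ attain the maximum in \eqref{Cp}. Stationarity gives $J(1+u)-1=C_pJ(u)$. Multiplying by $u$ and using $C_p|u|^p=(1+u)J(1+u)-1-pu$, we obtain
\begin{align}
J(1+u)=1+(p-1)u.\label{stat}
\end{align}
For small $h>0$, let $\beta=h/(C_p|u|^p)$. Let $\chi_h$ be the centered variable equal to $u$ with probability $\beta$ and to $-\beta u/(1-\beta)$ otherwise. As $h\to0$, we have $\|\chi_h\|_p^p\sim h/C_p$ and, by \eqref{stat},
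\begin{align*}
\E|1+\chi_h|^p&=1+\beta(|1+u|^p-1-pu)+\mathcal{O}(h^2)=1+h+\mathcal{O}(h^2),\\
\E J(1+\chi_h)&=1+\beta(J(1+u)-1-(p-1)u)+\mathcal{O}(h^2)=1+\mathcal{O}(h^2).
\end{align*}
Subtracting gives $\E[\chi_hJ(1+\chi_h)]=h+\mathcal{O}(h^2)$. Let $t_0=\lceil\sqrt k\rceil$ and $h_t=1/(t+t_0)$, and take the variables $\chi_{h_t}$ independent. We apply Lemma~\ref{lem:hard} with $\xi_t=\chi_{h_t}/\|\chi_{h_t}\|_p$ and $g_t=(1+\chi_{h_t})/\|1+\chi_{h_t}\|_p$. Uniformly in $t$, as $k\to+\infty$,
\begin{align*}
a_t=1-\frac{h_t}{q}+\mathcal{O}(h_t^2)=\left(\frac{t-1+t_0}{t+t_0}\right)^{1/q}(1+\mathcal{O}(h_t^2)),\qquad b_t=(1+o(1))\frac{C_p^{1/p}}{(t+t_0)^{1/q}}.
\end{align*}
The products telescope and $\sum_th_t^2\leq1/t_0$, so $M=(1+o(1))C_p^{1/p}(k+t_0)^{-1/q}$. By Lemma~\ref{lem:hard} and Theorem~\ref{th:exact}, $\omega_k\geq M$.
\end{proof}

\begin{corollary}
\label{cor:12}
Let $p\in\left]1,2\right[$. FW and FCFW (Algorithm~\ref{alg}) find a point $x$ with $\|x-x^*\|_p\leq\epsilon$ within $\lceil C_p^{1/(p-1)}(R_p/\epsilon)^{p/(p-1)}\rceil$ oracle calls. No algorithm guarantees expected error $\epsilon$ in all dimensions with a smaller leading constant.
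\end{corollary}

\section{Final remarks}

For $p>2$, the bound $pD_p^2/\epsilon^2$ covers two different quantities, and we have found the leading constant of each. The number of oracle calls is governed by martingales and carries the factor $p-1$. The cardinality is governed by independent sums and carries the factor $m_p^2$. FCFW is asymptotically optimal for the first, and a sampling step brings it arbitrarily close to the second. In terms of the radius, FW with line search is exactly optimal at every iteration for all $p\in\left]1,+\infty\right[$. The upper bounds hold in every dimension, whereas the lower bounds need $n$ to be large compared to $k$. We do not know whether line search alone attains the constant of Theorem~\ref{th:fcfw}, and we have not computed the leading constants in terms of the diameter when $p<2$.

\appendix

\section{Additional proofs}
\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
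We follow the convexity method of \cite{dlm,frank}. First let $p\in\left]2,3\right]$. If $p<3$, let $\zeta$ have density proportional to $(1-y^2)^{(1-p)/2}$ on $\left]-1,1\right[$. If $p=3$, let $\zeta$ be a random sign. Define
\begin{align*}
U(x)=\E|x-\zeta|^p,\qquad H(x)=\E|x-\zeta|^{p-2},
\end{align*}
so that $U$ is even and $U''=p(p-1)H$. We claim that the continuous function $H$ is constant on $[-1,1]$. This is clear for $p=3$. For $p<3$ and $|x|<1$, the derivative $H'(x)$ is proportional to
\begin{align*}
\int_{-1}^1\frac{\sign(y-x)|y-x|^{p-3}}{(1-y^2)^{(p-1)/2}}\,\mathrm{d}y=(1-x^2)^{(p-3)/2}\int_{-1}^1\frac{\sign(u)|u|^{p-3}}{(1-u^2)^{(p-1)/2}}\,\mathrm{d}u=0,
\end{align*}
where we substituted $y=(x+u)/(1+xu)$. Outside $[-1,1]$, $H$ increases with $|x|$. Consequently,
\begin{align}
U(x)\geq U(0)+\frac{p(p-1)}{2}H(0)x^2,\qquad\text{with equality on }[-1,1].\label{U}
\end{align}
Let $\xi$ be bounded, centered, and independent of $\zeta$, with the same variance. By \eqref{U}, $\E|\xi-\zeta|^p\geq\E|\zeta-\zeta'|^p$. Since $2<p<4$, there is $c>0$ such that $|x|^p=c\int_0^{+\infty}(\cos(tx)-1+t^2x^2/2)\,t^{-1-p}\,\mathrm{d}t$ for all $x\in\R$. The constant and quadratic terms cancel in the following combination:
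\begin{align*}
\E|\xi-\xi'|^p-2\E|\xi-\zeta|^p+\E|\zeta-\zeta'|^p=c\int_0^{+\infty}\frac{|\E\mathrm{e}^{\mathrm{i}t\xi}-\E\mathrm{e}^{\mathrm{i}t\zeta}|^2}{t^{1+p}}\,\mathrm{d}t\geq0.
\end{align*}
Thus $\E|\xi-\xi'|^p\geq\E|\zeta-\zeta'|^p$. By translation and scaling, a multiple of $\zeta$ attains $\kappa_p$. For $p=3$, this gives $\kappa_3=2^{-2/3}$. For $p<3$, Beta integrals give
\begin{align*}
\E\zeta^2=\frac1{4-p},\qquad U(0)=\frac{\Gamma((p+1)/2)\,\Gamma(2-p/2)}{\sqrt\pi},\qquad H(0)=\frac{2U(0)}{p-1}.
\end{align*}
By the equality case of \eqref{U}, $\E|\zeta-\zeta'|^p=4U(0)/(4-p)$, and \eqref{kappa} follows.

Now let $p>3$, and let $\xi$ be bounded with variance $1$. Write $M_r=\E|\xi-\xi'|^r$. Then $M_2=2$, and $M_3\geq4$ by the case $p=3$. By H\"older's inequality, $M_p\geq M_3^{p-2}/M_2^{p-3}\geq2^{p-1}$. Equality holds for a random sign, so $\kappa_p=2^{1/p-1}$.
\end{proof}

\end{document}
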